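# The Implicit Delta Method Without a Fisher Information Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit delta method of Kallus and McInerney obtains a standard error by adding a multiple $\lambda$ of an evaluation to the training objective and recording how far the evaluation moves. Its guarantee requires a smooth model of fixed dimension with invertible Fisher information. We remove these requirements and deduce consistency from efficiency of the plug-in estimator. For general likelihoods on arbitrary parameter sets, steps of order $\sqrt n$ are consistent without differentiability of the likelihood, and no other order works in this generality. For regression with Gaussian noise, all smaller steps are consistent simultaneously, including constant and infinitesimal ones, when the evaluation is smooth in the fitted values. The model may be convex and nonsmooth, or nonconvex with one suitable smooth curve through the fit. We verify the assumptions for convex Donsker classes, which include shape constraints and norm-bounded ReLU networks of unlimited width, and for growing nonconvex classes.

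## 1 Introduction

This paper asks when one additional fit of a model is enough to produce a standard error. Take three examples. A retailer fits a demand curve under a monotonicity constraint and reports the implied revenue. An analyst fits a ReLU network with more units than observations and reports a weighted average of its predictions. A hospital fits a regression tree and reports the average cost of the predicted stays.

In each case the reported number can be asymptotically normal although the fit is far from classical: (1) the number of parameters is not fixed, (2) there is no invertible Hessian, and (3) the fit reacts nonsmoothly, or even discontinuously, to changes in the objective.

The implicit delta method (IDM) of Kallus and McInerney [8] is attractive here because it needs only the ability to refit. Its proof, however, uses the implicit function theorem, and each of the three features puts a problem outside its scope. Its authors name nonparametric and constrained models as open directions. Profile likelihood theory [4, 11, 12] allows infinite-dimensional models, but it needs a smooth family of submodels and steps that grow polynomially with $n$. It does not cover the constant step suggested in [8].

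We take a different route. Regularizing by the evaluation acts like a small change in the distribution of the data, and an efficient estimator has a known response to such changes. This determines the *average* slope of the evaluation over steps of order $\sqrt n$ (Theorem 1). If the slope is also rarely below that average, there is no room for jumps or steep stretches. Finally, Gaussian noise makes $\lambda=0$ a typical point, so all smaller steps work at once (Theorem 2). For two broad families of models we then obtain the full conclusion of [8], uniformly over all steps up to any $o(n)$ (Corollaries 1 and 2).

## 2 Problem Set Up and the Existing Guarantee

Let $\Theta$ be any set. Given observations $Z_1,\dots,Z_n$, densities $f(z;\theta)$, and a deterministic penalty $\mathrm{pen}:\Theta\to[0,\infty)$, possibly zero, put
$$
L_n(\theta)=\sum_{i=1}^n\log f(Z_i;\theta)-\mathrm{pen}(\theta).
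$$
For an evaluation $\psi:\Theta\to\mathbb R$ and a step $\lambda\ge0$, let
$$
\hat\theta_n(\lambda)\in\arg\max_{\theta\in\Theta}\{L_n(\theta)+\lambda\psi(\theta)\},\qquad \hat\psi_n(\lambda)=\psi(\hat\theta_n(\lambda)).
$$
We drop the argument when $\lambda=0$. The set $\Theta$, the model, the penalty and $\psi$ may depend on $n$. We assume that these global maxima are finite and attained, and that the selections and suprema below are measurable. Maximizers need not be unique.

The finite-difference IDM estimate is
$$
\hat V_n(\lambda)=\frac{\hat\psi_n(\lambda)-\hat\psi_n}{\lambda},
$$
and the infinitesimal IDM estimate is its limit as $\lambda\downarrow0$. The target is the asymptotic variance $V_0\in(0,\infty)$ of $\sqrt n\,\hat\psi_n$.

In [8], $\Theta\subseteq\mathbb R^d$ with $d$ fixed, there is no penalty, and $\hat\theta_n$ is consistent for an interior point $\theta_0$ with information $I(\theta_0)\succ0$. Theorem 1 there proves consistency of the infinitesimal estimate for $V_0=\nabla\psi(\theta_0)^\top I(\theta_0)^{-1}\nabla\psi(\theta_0)$. It assumes that $\psi$ is $C^1$ and the log likelihood is $C^2$ with a dominated Hessian. Theorem 2 there proves $n\hat V_n(\lambda_n)\to_pV_0$ for a given $\lambda_n=o(n)$, assuming three derivatives of both.

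Where we need smoothness of the model, we use only the following notion. Let $\tilde\theta$ maximize an objective $L$, and let $\varphi:\Theta\to\mathbb R$. A *least favorable curve for $(L,\varphi)$ through $\tilde\theta$* is a random map $\gamma$ from a neighborhood of $0\in\mathbb R$ into $\Theta$, with $\gamma(0)=\tilde\theta$, such that
$$
(\varphi\circ\gamma)'(0)\to_pV_0,\qquad -\tfrac1n(L\circ\gamma)''(0)\to_pV_0. \tag{1}
$$
The curve and these derivatives need only exist with probability tending to one. The neighborhood may be arbitrarily short. In a regular parametric model, $\gamma(s)=\hat\theta_n+sI(\theta_0)^{-1}\nabla\psi(\theta_0)$ is such a curve for $(L_n,\psi)$.

## 3 Consistency from Efficiency

We start with general likelihoods. Let the $Z_i$ be iid from a fixed law $P$ with density $f_0$. Write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\ell_\theta=\log f(\cdot;\theta)-\log f_0$. Let $\phi$ satisfy $P\phi=0$ and $P\phi^2=V_0$, and let $\phi_\pm$ be its positive and negative parts. For deterministic sets $\Theta_n\subseteq\Theta$, consider these conditions.

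- **(A1)** $\sqrt n(\hat\psi_n-\psi_0)=\mathbb G_n\phi+o_p(1)$.
- **(A2)** For each $t\ge0$, $\Pr(\hat\theta_n(t\sqrt n)\in\Theta_n)\to1$.
- **(A3)** $\sup_{\Theta_n}|\psi(\theta)-\psi_0-P(\phi\ell_\theta)|=o(n^{-1/2})$.
- **(A4)** $\sup_{\Theta_n}(P+\mathbb P_n)(|\phi|\ell_\theta^2)=o_p(n^{-1/2})$ and $\sup_{\Theta_n}|\mathbb G_n(\phi_\pm\ell_\theta)|=o_p(1)$.

Conditions (A1) and (A3) say that the influence function of $\hat\psi_n$ is a gradient of $\psi$, as it is for an efficient estimator. The rest are rate conditions. For example, suppose that $\phi$ is bounded and the $\ell_\theta$ lie in a uniformly bounded Donsker class. Then (A2)–(A4) hold if the fits converge at Hellinger rate $o_p(n^{-1/4})$ and $\psi(\theta)-\psi_0-\int\phi f(\cdot;\theta)$ is at most of the order of the squared Hellinger distance.

**Theorem 1.** *Suppose (A1)–(A4) hold, and fix $M>1$.*

*(a) We have*
$$
\sup_{\sqrt n/M\le\lambda\le M\sqrt n}|n\hat V_n(\lambda)-V_0|\to_p0 .
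$$

*(b) Suppose also that for each $t>0$ there is a least favorable curve for $(L_n+t\sqrt n\,\psi,\ \psi)$ through $\hat\theta_n(t\sqrt n)$. Draw $\lambda_0$ uniformly from $[\sqrt n,2\sqrt n]$, independently of the data. Then*
$$
\sup_{0<\lambda\le M\sqrt n}\left|n\,\frac{\hat\psi_n(\lambda_0+\lambda)-\hat\psi_n(\lambda_0)}{\lambda}-V_0\right|\to_p0 .
$$

By part (a), $\hat\psi_n\pm1.96\,\hat V_n(\sqrt n)^{1/2}$ is an asymptotic 95% confidence interval for $\psi_0$. This uses no derivative in $\theta$, no convexity, no identifiability of $\theta$, and no submodel. Part (b) reaches arbitrarily small steps, at the price of a random starting point.

### 3.1 All Small Steps in Regression

We now remove the random starting point. Condition on the inputs and identify each predictor $g_\theta$ with its vector of $n$ fitted values. Let
$$
Y=g_0+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad L_n(\theta)=-\tfrac12|Y-g_\theta|^2-\mathrm{pen}(\theta).
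$$
Here $|\cdot|$ is the Euclidean norm. We also use $\langle x,y\rangle_n=x^\top y/n$ and its norm $\|\cdot\|_n$. The truth $g_0$ need not belong to the model. The sets $\Theta_n\subseteq\Theta$, the vectors $a,b\in\mathbb R^n$, and the numbers $c_n,\eta_n,\zeta_n$ below are deterministic.

- **(B1)** For each $M$, with probability tending to one, $\hat\theta_n(\lambda)\in\Theta_n$ for all $0\le\lambda\le M\sqrt n$.
- **(B2)** $\|a\|_n=O(1)$, and the remainder $e(\theta)=\psi(\theta)-\langle a,g_\theta\rangle_n$ satisfies
$$|e(\theta)-e(\theta')|\le\eta_n\|g_\theta-g_{\theta'}\|_n+\zeta_n\quad\text{for }\theta,\theta'\in\Theta_n,$$
where $\eta_n\to0$ and $\zeta_n=o(n^{-1/2})$.
- **(B3)** $\hat\psi_n=c_n+\langle b,\xi\rangle_n+o_p(n^{-1/2})$, where $\|b\|_n^2\to V_0$ and $\langle a,b\rangle_n\to V_0$.

In (B2), $\zeta_n=0$ for evaluations that are smooth in the fitted values. A positive $\zeta_n$ allows dependence on other features of the predictor, such as its values at new inputs.

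Condition (B3) expresses efficiency up to a bias. For an efficient estimator, $b$ is the projection of $a$ on the tangent space, which makes the two limits agree. The centering $c_n$ is unrestricted. IDM never computes $a$ or $b$.

We need one of two structural conditions.

- **(C)** The function $R(g)=\inf\{\mathrm{pen}(\theta):\theta\in\Theta_n,\ g_\theta=g\}$ is convex on $\mathbb R^n$, with $\inf\emptyset=\infty$.
- **(S)** There is a least favorable curve in $\Theta_n$ for $(L_n,\langle a,g_\theta\rangle_n)$ through $\hat\theta_n$. Moreover $\eta_n^2d_n\to0$, where $0\cdot\infty=0$ and
$$d_n=\mathbb E\sup_{\Theta_n}\xi^\top g_\theta+\sup_{\theta,\theta'\in\Theta_n}|g_\theta-g_{\theta'}|^2 .$$

Condition (C) concerns fitted values, so the objective may be nonconvex in $\theta$. Under (S), a fit converging at rate $r_n$ typically has $\eta_n\asymp r_n$ and $d_n\asymp nr_n^2$. The requirement is then the familiar $r_n=o(n^{-1/4})$, and it disappears for linear evaluations.

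**Theorem 2.** *Suppose (B1)–(B3) hold, together with (C) or (S). Then for every $M$ and every $k_n\to\infty$,*
$$
\sup_{k_nn\zeta_n<\lambda\le M\sqrt n}|n\hat V_n(\lambda)-V_0|\to_p0. \tag{2}
$$
*In particular, when $\zeta_n=0$ the supremum is over all of $(0,M\sqrt n]$.*

*Conversely, suppose (B1), (B2) and (C) hold and $\|a\|_n^2\to V_0$. If $n\hat V_n(\sqrt n)\to_pV_0$, then (B3) holds with $b=a$.*

When $\zeta_n=0$, conclusion (2) covers $\lambda=1$, every limit point as $\lambda\downarrow0$, and steps chosen from the data. Under (C) there is no separate condition on dimension, entropy or rate of convergence. In the setting of the converse, efficiency up to a bias is necessary and sufficient for (2).

**Remark 1 (Unknown Noise Level).** Unit variance is a choice of scale. Replacing the noise variance by a consistent estimate in the weight on $\psi$, as in [8], multiplies the step by a random factor tending to one. The uniformity in (2) covers this.

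**Remark 2 (Regular Parametric Models).** Our argument also recovers the two theorems of [8] for general likelihoods, without third derivatives. Assume the conditions of their Theorem 1. Let $\bar\lambda_n=o(n)$, and suppose the regularized fits are consistent uniformly over $\lambda\le\bar\lambda_n$. (Some such localization is needed whenever maximizers are global.) Then
$$
\sup_{0<\lambda\le\bar\lambda_n}|n\hat V_n(\lambda)-V_0|\to_p0. \tag{3}
$$

### 3.2 Limits on Further Improvement

Simple examples account for the ranges of steps and the extra assumptions in Theorem 2.

**Proposition 1.**

*(a) Let $\lambda_n>0$ satisfy $\lambda_n/\sqrt n\to0$ or $\lambda_n/\sqrt n\to\infty$. There are Gaussian location models satisfying (A1)–(A4) and (B1)–(B3), with $\eta_n=\zeta_n=0$ and $V_0=1$, for which $n\hat V_n(\lambda_n)\to_p0$. In the second case (C) also holds.*

*(b) For every $\zeta_n=o(n^{-1/2})$ there is a model satisfying (B1)–(B3) and (C) with $n\hat V_n(\lambda)=V_0+n\zeta_n/\lambda$.*

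*(c) Conclusion (2) can fail under (B1)–(B3) and (C) if the noise consists of independent random signs.*

Thus $\sqrt n$ is the only order of step that always works in Theorem 1(a). Both ends of the range in (2) are sharp, and the requirement "(C) or (S)" cannot be deleted.

## 4 Alternatives for Variance Estimation and Related Work

**Regularization-Based Variance Estimates.** The estimator studied here is that of Kallus and McInerney [8]. Their later work [9] identifies the infinitesimal estimate with the linearized Laplace variance, again assuming an invertible Hessian. Schmitt et al. [13] study a related family of delta-method variances.

**Profile Likelihood.** This is the closest theory in infinite dimensions. The maximal regularized objective is a Legendre transform of the profile likelihood of $\psi$, and a step $\lambda$ moves $\psi$ by order $\lambda/n$. Murphy and van der Vaart [11, 12] prove consistency of second differences of the profile likelihood for steps corresponding to $\sqrt n\lesssim\lambda\ll n$. They require smooth approximately least favorable submodels through all nearby parameters. Theorem 1(a) takes asymptotic linearity as its input and needs no submodel. The two sets of assumptions are not nested.

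Cheng and Kosorok [4, Theorem 2] sharpen the expansion. Their remainder bound is smaller than the quadratic term only for $\lambda\gg n^{1/4}$, even when the nuisance converges at the parametric rate. Theorem 2 has no lower limit on the step when $\zeta_n=0$. See also [1] for profile expansions in growing dimension, [6] for numerical profile derivatives in high-dimensional regression, and [7] for step sizes with nonsmooth objectives.

**Sources of the Techniques.** The proof of Theorem 1 is a coupling version of the idea behind Le Cam's third lemma. Stein's identity and the Poincaré inequality have been applied to Jacobians of convex estimators by Bellec and Zhang [2], among others. Lemma 4 is a quantitative form of the known principle that a random linear perturbation isolates an optimum [10]. Its proof adapts the Alexandrov–Bakelman–Pucci argument behind Jensen's lemma [5, Lemma A.3]. The efficiency calculations in the examples follow standard score-equation arguments [14, 15].

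## 5 Examples

We verify the assumptions, including efficiency, for two families of unpenalized Gaussian regression models. In both,
$$
\psi(g)=\frac1n\sum_{i=1}^nh(X_i,g(X_i)).
$$
We assume that the derivative $\dot h(x,y)=\partial_yh(x,y)$ is bounded and Lipschitz in $y$, uniformly in $x$. Put $a(x)=\dot h(x,g_0(x))$.

### 5.1 Convex Classes and Wide Networks

**Corollary 1.** *Let the $X_i$ be iid from $P$ and independent of $\xi$. Let the model be a convex, uniformly bounded, $P$-Donsker class $\mathcal G$. Let $b\ne0$ be the $L_2(P)$ projection of $a$ on the closed span of $\mathcal G-g_0$. Suppose $g_0\pm\epsilon b\in\mathcal G$ for some $\epsilon>0$, and put $V_0=Pb^2$. Then $\sqrt n(\hat\psi_n-\psi(g_0))\rightsquigarrow\mathcal N(0,V_0)$, and (3) holds for every $\bar\lambda_n=o(n)$.*

Eligible classes include bounded monotone functions, bounded-variation balls, and additive sums of these. In the additive case IDM performs the projection onto additive functions implicitly.

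Another eligible class consists of two-layer ReLU networks of unlimited width, with bounded inputs and path norm at most $B$. It is the convex hull of a VC class and hence Donsker in every input dimension. Here it suffices that $g_0$ have path norm below $B$ and $a$ have finite path norm. The constraint may be active at the fit.

### 5.2 Nonconvex Classes of Growing Size

**Corollary 2.** *Fix the inputs, let $\mathcal G\subseteq\mathbb R^n$ be the set of fitted vectors, and suppose $\|a\|_n^2\to V_0$. Let $n^{-1/2}\le r_n=o(n^{-1/4})$, and let $C$ be a constant. Assume:*

*(i) Some $g_*\in\mathcal G$ satisfies $\|g_*-g_0\|_n\le r_n$ and, for all $r\ge r_n$,*
$$
\mathbb E\sup\{\langle\xi,g-g_*\rangle_n:g\in\mathcal G,\ \|g-g_*\|_n\le r\}\le rr_n .
$$

*(ii) There is a $C$-Lipschitz map $v:\mathcal G\to\mathbb R^n$ with $\|v(g_*)-a\|_n\le Cr_n$ such that, for each $g\in\mathcal G$, $g+sv(g)\in\mathcal G$ for all sufficiently small $|s|$.*

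*Then both conclusions of Corollary 1 hold.*

Condition (i) is the usual condition for least squares to converge at rate $r_n$. Condition (ii) holds with constant $v$ for any network, however deep or singular, added to a linear layer whose features approximate $a$ within $O(r_n)$.

When $h$ does not depend on $x$, (ii) also holds for regression trees with a given maximal number of leaves. Take $v(g)=\dot h(g)$, which is constant on the leaves of $g$. The fitted tree jumps as $\lambda$ varies, and the corollary shows that these jumps do not spoil the estimate at any step.

## 6 Discussion, Limitations, and Conclusions

IDM remains consistent in nonparametric, constrained and singular models in which the Fisher information cannot be inverted. The general theorems assume efficiency, in the form (A1) and (A3) or (B3), so they do not address evaluations that converge more slowly than $\sqrt n$. All results concern global maximizers.

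Outside regular parametric models, we prove consistency of small steps from $\lambda=0$ only for Gaussian regression. Other likelihoods are covered by steps of order $\sqrt n$, or by a random starting point. Proposition 1(c) shows that Theorem 2 needs some condition on the noise, and finding the weakest one remains open.

# Supplementary Materials

## A Omitted Proofs

Section A.1 collects four lemmas. Sections A.2 and A.3 prove the theorems, and the remaining sections prove the other claims.

We use the following standard facts about $\xi\sim\mathcal N(0,I_n)$; see [3] for the inequalities. If $k:\mathbb R^n\to\mathbb R$ is $\kappa$-Lipschitz, then:

- $\mathbb E\nabla k(\xi)=\mathbb E[\xi k(\xi)]$ (Stein's identity);
- $\mathrm{Var}\,k(\xi)\le\mathbb E|\nabla k(\xi)|^2$ (Poincaré inequality);
- $\Pr(|k(\xi)-\mathrm{median}|>t)\le2e^{-t^2/(2\kappa^2)}$ (concentration).

Also, applying a $\kappa$-Lipschitz map to a set $K$ multiplies $\mathbb E\sup_{g\in K}\xi^\top g$ by at most $\kappa$ (Sudakov–Fernique).

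### A.1 Four Lemmas

Define
$$
G(\theta)=L_n(\hat\theta_n)-L_n(\theta)\ge0,\qquad D(\lambda)=\sup_{\theta\in\Theta}\{\lambda(\psi(\theta)-\hat\psi_n)-G(\theta)\}.
$$
Then $D$ is convex, and $\lambda\hat V_n(\lambda)$ is a subgradient of $D$ at $\lambda$. Let $D_{\rm loc}$ be the same supremum over $\Theta_n$. Whenever $\hat\theta_n(\lambda)\in\Theta_n$, the number $\lambda\hat V_n(\lambda)$ is also a subgradient of $D_{\rm loc}$ at $\lambda$.

**Lemma 1.** *Let $F$ be convex, $\lambda>0$, $V\ge0$ and $0<\epsilon\le1/4$. Suppose $|F(x)-Vx^2/2|\le\epsilon x^2$ on $[\lambda/2,2\lambda]$. Then every subgradient $s$ of $F$ at $\lambda$ satisfies $|s/\lambda-V|\le(V+4)\sqrt\epsilon$.*

*Proof.* With $h=\sqrt\epsilon$,
$$
\frac s\lambda\le\frac{F(\lambda+h\lambda)-F(\lambda)}{h\lambda^2}\le V+\frac{Vh}2+\frac{\epsilon\{(1+h)^2+1\}}h\le V+(V+4)h .
$$
The backward difference gives the lower bound. ∎

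For a convex function $F$ with right derivative $F'$, put
$$
q_F(s)=\liminf_{h\downarrow0}\frac{2\{F(s+h)-F(s)-hF'(s)\}}{h^2}\ge0 .
$$

**Lemma 2.** *Let $\gamma$ be a least favorable curve for $(L,\varphi)$. Let $F(h)=\sup\{L+h\sqrt n\,\varphi\}$, where the supremum is over a set containing the curve. If $F$ is almost surely differentiable at $0$, then $(V_0-q_F(0))_+\to_p0$.*

*Proof.* Since $\gamma(0)$ maximizes $L$, we have $(L\circ\gamma)'(0)=0$ and $F'(0)=\sqrt n\,\varphi(\gamma(0))$. Evaluating the objective at $\gamma(h/\sqrt n)$ and letting $h\downarrow0$ gives
$$
q_F(0)\ge2(\varphi\circ\gamma)'(0)+\tfrac1n(L\circ\gamma)''(0).
$$
The right side tends to $V_0$ in probability by (1). ∎

**Lemma 3.** *Let $F_n$ be random convex functions on $(0,\infty)$. Suppose that*

- *$F_n'(t)-F_n'(s)\to_p(t-s)V_0$ for all $0<s<t$, and*
- *$(V_0-q_{F_n}(s))_+\to_p0$ for almost every $s$.*

*Put $H_n(s)=\sup_{0<h\le M}|h^{-1}\{F_n'(s+h)-F_n'(s)\}-V_0|$. Then $\int_1^2\Pr(H_n(s)>\epsilon)\,ds\to0$ for every $\epsilon>0$.*

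*Proof.* Let $\mu_n$ be the Stieltjes measure of $F_n'$ on $I=(1,2+M]$. Its singular part is nonnegative. Its absolutely continuous part has density $q_{F_n}$, since $q_{F_n}$ equals the derivative of $F_n'$ wherever that exists. Hence the total variation measure $\nu_n=|\mu_n-V_0\,\mathrm{Leb}|$ satisfies
$$
\nu_n(I)=\{\mu_n(I)-V_0(M+1)\}+2\int_I(V_0-q_{F_n}(s))_+\,ds .
$$
The first term is $o_p(1)$ by assumption. The integrand is at most $V_0$, so the second term tends to zero in mean.

For $s\in[1,2]$ we have $H_n(s)\le\sup_{0<h\le M}\nu_n((s,s+h])/h$. The Hardy–Littlewood weak-type inequality for finite measures therefore gives, with an absolute constant $C$,
$$
\mathrm{Leb}\{s\in[1,2]:H_n(s)>\epsilon\}\le\min\{1,C\nu_n(I)/\epsilon\}.
$$
Take expectations. ∎

**Lemma 4.** *Let $K\subset\mathbb R^n$ be bounded and nonempty, let $A:K\to\mathbb R$ be bounded below, and put $w=\mathbb E\sup_K\xi^\top g$. Fix $\omega>0$. With probability at least $\exp(-\omega w-\pi\omega^2w^2)$, every maximizer $\hat g$ of $\xi^\top g-A(g)$ satisfies*
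$$
\xi^\top g-A(g)\le\xi^\top\hat g-A(\hat g)-\tfrac\omega2|g-\hat g|^2\quad\text{for all }g\in K.
$$

*Proof.* Passing to the closure of $K$ and the lower semicontinuous hull of $A$ preserves suprema and existing maximizers. So assume that $K$ is compact and $A$ is lower semicontinuous, possibly with value $+\infty$. Translate so that $0\in K$. Then $w\ge\mathbb E(\xi^\top g)_+=|g|/\sqrt{2\pi}$ for all $g\in K$.

The function $\Psi(z)=\max_K\{z^\top g-A(g)+\frac\omega2|g|^2\}$ is finite and convex. It is differentiable on a Borel set $E$ of full measure. For $z\in E$, its unique maximizer is $\tilde g=\nabla\Psi(z)$. Put $S(z)=z+\omega\tilde g$. Then
$$
S(z)^\top g-A(g)=\Big\{z^\top g-A(g)+\tfrac\omega2|g|^2\Big\}-\tfrac\omega2|g-\tilde g|^2+\tfrac\omega2|\tilde g|^2 .
$$
The braces are maximized at $\tilde g$. Hence the asserted inequality holds whenever $\xi\in S(E)$.

The inverse of $S$ is the proximal map of $\omega\Psi$, which is 1-Lipschitz. For Borel $B\subseteq E$, the set $S(B)$ is the preimage of $B$ under that map. It is therefore Borel, and $\mathrm{Leb}(S(B))\ge\mathrm{Leb}(B)$. With $p$ the standard normal density,
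$$
\Pr(\xi\in S(E))\ge\int_Ep(S(z))\,dz=\mathbb E\exp\Big(-\omega\,\xi^\top\nabla\Psi(\xi)-\tfrac{\omega^2}2|\nabla\Psi(\xi)|^2\Big).
$$
Since $\nabla\Psi(\xi)\in K$, Jensen's inequality gives the bound. ∎

### A.2 Proof of Theorem 1

Subtracting a term free of $\theta$, take $L_n(\theta)=\sum_i\ell_\theta(Z_i)-\mathrm{pen}(\theta)$. Put
$$
\Delta_n=\mathbb G_n\phi,\qquad F_n(t)=\sup_\theta\{L_n(\theta)+t\sqrt n(\psi(\theta)-\psi_0)\}.
$$

**Step 1: A coupled sample.** Fix $t>0$ and set
$$
\epsilon=t/\sqrt n,\quad m=P\phi_+=P\phi_->0,\quad \alpha=\min(\epsilon\phi_-,1),\quad p=P\alpha,\quad \kappa=p/(\epsilon m)\le1.
$$
Then $0\le\epsilon m-p\le\epsilon^2P(\phi^21\{\epsilon\phi_->1\})=o(1/n)$. In particular $1-\kappa=o(n^{-1/2})$.

Independently for each $i$, replace $Z_i$ with probability $\alpha(Z_i)$ by a fresh draw from $d\nu=\phi_+\,dP/m$. Call the resulting sample $Z'$, and use primes for quantities computed from it. The $Z_i'$ are iid with $P$-density $1-\alpha+\kappa\epsilon\phi_+$, which is within $\epsilon|\phi|$ of $1$. By Cauchy–Schwarz,
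$$
\Pr(Z'\in B)\le e^{t^2V_0/2}\Pr(Z\in B)^{1/2}.
$$
So statements that hold in probability for $Z$, including (A1), (A2) and (A4), also hold for $Z'$, with centering still at $P$.

The coupling can be read backwards. Given $Z'$, the indices were replaced independently with probabilities $\alpha'(Z_i')$, and each replaced value has law $\nu'$, where
$$
\alpha'=\frac{\kappa\epsilon\phi_+}{1+\kappa\epsilon\phi_+},\qquad d\nu'=\frac{\alpha\,dP}p .
$$
Both $n\mathbb P_n\alpha$ and $n\mathbb P_n'\alpha'$ have mean $np$ and variance at most $t^2V_0$. Each therefore equals $np+O_p(1)$.

The number $N$ of replacements satisfies $N/\sqrt n\to_ptm$. Given the replaced indices, the corresponding differences $\phi(Z_i')-\phi(Z_i)$ are iid with mean tending to $V_0/m$. They are uniformly integrable in $n$, because $d\nu'\le\phi_-\,dP/(\kappa m)$. The weak law of large numbers and (A1) now show that the unregularized fit $\hat\theta_n'$ satisfies
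$$
\sqrt n(\psi(\hat\theta_n')-\psi_0)=\Delta_n+tV_0+o_p(1). \tag{4}
$$

**Step 2: Replacement acts as regularization.** Let $\tilde\theta$ be a function of $Z$ alone or of $Z'$ alone, lying in $\Theta_n$ with probability tending to one. We claim that
$$
L_n'(\tilde\theta)-L_n(\tilde\theta)=t\sqrt n(\psi(\tilde\theta)-\psi_0)+o_p(1). \tag{5}
$$
Write $\ell=\ell_{\tilde\theta}$. By (A4), $\nu\ell^2$ and $\nu'\ell^2$ are $o_p(n^{-1/2})$. Hence $\nu\ell$ and $\nu'\ell$ are $o_p(1)$.

First suppose $\tilde\theta$ depends on $Z$. Given $Z$, the left side of (5) has variance at most
$$
2(n\mathbb P_n\alpha)\,\nu\ell^2+2n\mathbb P_n(\alpha\ell^2)=o_p(1)
$$
and mean $(n\mathbb P_n\alpha)\,\nu\ell-n\mathbb P_n(\alpha\ell)$. The first term of the mean is $n\epsilon P(\phi_+\ell)+o_p(1)$. Since $\max_i|\phi(Z_i)|=o_p(\sqrt n)$, we have $\alpha=\epsilon\phi_-$ on the sample with probability tending to one. By (A4), the second term is then $n\epsilon P(\phi_-\ell)+o_p(1)$.

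Next suppose $\tilde\theta$ depends on $Z'$. Given $Z'$, the variance is $o_p(1)$ by the same bound with primes. The mean is $n\mathbb P_n'(\alpha'\ell)-(n\mathbb P_n'\alpha')\,\nu'\ell$. We have $|\alpha'-\kappa\epsilon\phi_+|\le\epsilon^2\phi^2$ and
$$
\mathbb P_n'(\phi^2|\ell|)\le\Big\{\max_i|\phi(Z_i')|\cdot\mathbb P_n'\phi^2\cdot\mathbb P_n'(|\phi|\ell^2)\Big\}^{1/2}=o_p(1).
$$
Together with (A4) and $(1-\kappa)n\epsilon\to0$, this shows that the first term is $n\epsilon P(\phi_+\ell)+o_p(1)$. The second term is $nP(\alpha\ell)+o_p(1)$, and
$$
n|P(\alpha\ell)-\epsilon P(\phi_-\ell)|\le n(\epsilon m-p)^{1/2}\{\epsilon P(|\phi|\ell^2)\}^{1/2}=o_p(1).
$$

In both cases the conditional mean is $t\sqrt n\,P(\phi\ell)+o_p(1)$. Conditional Chebyshev and (A3) prove (5).

**Step 3: Part (a).** Apply (5) at $\hat\theta_n'$ and at $\hat\theta_n(t\sqrt n)$. Since $\hat\theta_n'$ maximizes $L_n'$,
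$$
L_n(\hat\theta_n')+t\sqrt n(\psi(\hat\theta_n')-\psi_0)\ge F_n(t)+o_p(1).
$$
Use $\hat\theta_n'$ as a candidate in $F_n(s)$. By (4), for each fixed $s\ge0$,
$$
F_n(s)\ge F_n(t)+(s-t)(\Delta_n+tV_0)+o_p(1).
$$
For $t=0$ this inequality follows directly from (A1). Apply it in both orders to adjacent points of the grid $\{jt/k:0\le j\le k\}$, and sum. This gives
$$
|F_n(t)-F_n(0)-t\Delta_n-t^2V_0/2|\le t^2V_0/(2k)+o_p(1).
$$
Since $k$ is arbitrary, (A1) yields $D(t\sqrt n)\to_pt^2V_0/2$ for each $t>0$. These functions of $t$ are nondecreasing and the limit is continuous, so the convergence is uniform on compact intervals. Lemma 1 proves (a).

**Step 4: Part (b).** Lemma 1 also gives $F_n'(t)=\Delta_n+tV_0+o_p(1)$, which implies the first hypothesis of Lemma 3. By Fubini, for almost every $t$, all the $F_n$ are almost surely differentiable at $t$. Lemma 2 then gives the second hypothesis. Hence $H_n(\lambda_0/\sqrt n)\to_p0$.

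The number $\sqrt n(\hat\psi_n(t\sqrt n)-\psi_0)$ lies between the left and right derivatives of $F_n$ at $t$. These agree almost surely at $t=\lambda_0/\sqrt n$. At any later point, the left derivative is a limit of right derivatives at earlier points. So the supremum in (b) is almost surely at most $H_n(\lambda_0/\sqrt n)$. ∎

### A.3 Proof of Theorem 2

Put $\bar a=a/\sqrt n$ and $\bar b=b/\sqrt n$. Their Euclidean norms are bounded, and $|\bar b|^2$ and $\bar a^\top\bar b$ both tend to $V_0$. Define the finite convex function
$$
\Phi(y)=\sup_{\theta\in\Theta_n}\{y^\top g_\theta-\tfrac12|g_\theta|^2-\mathrm{pen}(\theta)\}.
$$
For $F(s)=\Phi(y+s\bar a)$, write $T(y)=F'(0)$ and $q(y)=q_F(0)$.

Let $\hat g=g_{\hat\theta_n}$. The function $\Phi$ is almost surely differentiable at $Y$. By (B1), with probability tending to one, $\hat g=\nabla\Phi(Y)$ and $T(Y)=\sqrt n\langle a,\hat g\rangle_n$.

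Under (C), $\Phi$ is the conjugate of the 1-strongly convex function $|\cdot|^2/2+R$. Hence $\nabla\Phi$ is 1-Lipschitz. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I_n$.

Finally, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives, for Borel $B$,
$$
\Pr(Y+s\bar a\in B)^2\le e^{(s-t)^2|\bar a|^2}\Pr(Y+t\bar a\in B). \tag{6}
$$

**Step 1: The remainder is nearly constant.** We show, without using (B3), that $e(\hat\theta_n)$ equals a deterministic number plus $o_p(n^{-1/2})$.

Under (S), the oscillation of $e$ on $\Theta_n$ is at most $\eta_n\sqrt{d_n/n}+\zeta_n=o(n^{-1/2})$.

Under (C), let $\tilde e(g)=\inf_{\Theta_n}\{e(\theta)+\eta_n\|g-g_\theta\|_n\}$. By (B2), $\tilde e$ is finite and $(\eta_n/\sqrt n)$-Lipschitz in the Euclidean norm, and $|\tilde e(g_\theta)-e(\theta)|\le\zeta_n$ on $\Theta_n$. The Poincaré inequality gives $\mathrm{Var}\,\tilde e(\nabla\Phi(Y))\le\eta_n^2/n$, as required.

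In both cases, (B3) now provides constants $c_n'$ such that
$$
W(y)=T(y)-c_n'-\bar b^\top(y-g_0)\quad\text{satisfies}\quad W(Y)\to_p0. \tag{7}
$$

**Step 2: A lower bound on the slope.** We show that
$$
(V_0-q(Y))_+\to_p0. \tag{8}
$$
Under (S), this is Lemma 2.

Under (C), the Lipschitz constants of $W$ are bounded, and its median tends to zero by (7). Concentration gives $\mathbb EW(Y)^2\to0$. Since $\nabla W=J\bar a-\bar b$ and $J^2\preceq J$,
$$
|J\bar a-\bar b|^2\le\bar a^\top J\bar a-2\bar b^\top J\bar a+|\bar b|^2=(\bar a-2\bar b)^\top\nabla W+\bar a^\top\bar b-|\bar b|^2 .
$$
By Stein's identity, the expectation of the right side is $\mathbb E[W(Y)(\bar a-2\bar b)^\top\xi]+o(1)$, which tends to zero. Therefore $q(Y)=\bar a^\top J(Y)\bar a=\bar a^\top\bar b+o_p(1)$, and (8) follows.

**Step 3: All steps for the linear part.** Let $F_n(s)=\Phi(Y+s\bar a)$. By (6), statements (7) and (8) remain true with $Y+s\bar a$ in place of $Y$, for each fixed $s$. Thus $F_n$ satisfies both hypotheses of Lemma 3.

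The quantity $H_n(s)$ of that lemma is a deterministic function evaluated at $Y+s\bar a$. Another application of (6) gives
$$
\Pr(H_n(0)>\epsilon)^2\le e^{4|\bar a|^2}\int_1^2\Pr(H_n(s)>\epsilon)\,ds\to0 .
$$
Define
$$
D^\circ(\lambda)=\sup_{\Theta_n}\{\lambda\langle a,g_\theta-\hat g\rangle_n-G(\theta)\}.
$$
With probability tending to one, $D^\circ(t\sqrt n)=F_n(t)-F_n(0)-tF_n'(0)$ for all $t$. Integrating the bound supplied by $H_n(0)$ shows that, for every $M$,
$$
\sup_{0<\lambda\le M\sqrt n}|2nD^\circ(\lambda)/\lambda^2-V_0|\to_p0. \tag{9}
$$

**Step 4: Restoring the remainder.** We first find $\omega_n>0$ with $\eta_n^2/\omega_n\to0$ such that, with probability tending to one,
$$
G(\theta)\ge\tfrac{\omega_n}2|g_\theta-\hat g|^2\quad\text{for all }\theta\in\Theta_n. \tag{10}
$$
For indices with $\eta_n=0$ this is unnecessary, and the terms involving $\omega_n$ below are absent.

Under (C), strong convexity gives (10) with $\omega_n=1$. Under (S), we may choose $\omega_n$ so that $\omega_nd_n\to0$ as well. Then (10) follows from Lemma 4 with $K=\{g_\theta:\theta\in\Theta_n\}$ and $A(g)=|g|^2/2-g_0^\top g+R(g)$.

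Fix $\epsilon\in(0,1/2)$. By (B2), (10) and Young's inequality, on $\Theta_n$,
$$
\lambda|e(\theta)-e(\hat\theta_n)|\le\epsilon G(\theta)+\tau_n(\lambda),\qquad \tau_n(\lambda)=\frac{\lambda^2\eta_n^2}{2\epsilon n\omega_n}+\lambda\zeta_n .
$$
Taking suprema gives
$$
(1+\epsilon)D^\circ\Big(\frac\lambda{1+\epsilon}\Big)-\tau_n(\lambda)\le D_{\rm loc}(\lambda)\le(1-\epsilon)D^\circ\Big(\frac\lambda{1-\epsilon}\Big)+\tau_n(\lambda). \tag{11}
$$
We have $n\tau_n(\lambda)/\lambda^2\to0$ uniformly over $\lambda>k_nn\zeta_n/2$. Apply (9) with $4M$ in place of $M$. Since $\epsilon$ is arbitrary, $2nD_{\rm loc}(\lambda)/\lambda^2\to_pV_0$ uniformly on $(k_nn\zeta_n/2,\,2M\sqrt n]$. Condition (B1) and Lemma 1, applied to $nD_{\rm loc}$, prove (2).

**Step 5: The converse.** Under (C), inequality (11) did not use (B3). The function $t\mapsto D^\circ(t\sqrt n)$ vanishes at zero and has the $|\bar a|^2$-Lipschitz derivative $T(Y+t\bar a)-T(Y)$. So (11) implies
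$$
\sup_{0\le t\le2}|D_{\rm loc}(t\sqrt n)-D^\circ(t\sqrt n)|\to_p0 .
$$
Comparing forward and backward difference quotients at $t=1$ gives $n\hat V_n(\sqrt n)=T(Y+\bar a)-T(Y)+o_p(1)$. The hypotheses therefore imply
$$
\int_0^1\bar a^\top\{I_n-J(Y+s\bar a)\}\bar a\,ds\to_p0 .
$$
The integrand is bounded, so the convergence also holds in mean. It dominates $|J(Y+s\bar a)\bar a-\bar a|^2$, because $(I_n-J)^2\preceq I_n-J$.

By (6) and boundedness, $\mathbb E|J(Y)\bar a-\bar a|^2\to0$. The Poincaré inequality gives $\mathrm{Var}\{T(Y)-\bar a^\top Y\}\to0$. Together with the statement about $e(\hat\theta_n)$ in Step 1, this is (B3) with $b=a$. ∎

### A.4 Proof of Remark 2

Let $\Theta_n$ be a ball about $\theta_0$ with radius $r_n\to0$. Choose $r_n$ so that $\bar\lambda_n/n=o(r_n)$ and, with probability tending to one, all the fits lie within $r_n/2$ of $\theta_0$. Write $\delta=\theta-\hat\theta_n$. The uniform law of large numbers for the Hessian and continuity of $\nabla\psi$ give, uniformly on $\Theta_n$,
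$$
G(\theta)=\tfrac n2(1+o_p(1))\,\delta^\top I(\theta_0)\delta,\qquad \psi(\theta)-\hat\psi_n=\nabla\psi(\theta_0)^\top\delta+o_p(1)|\delta| .
$$
Maximizing these expressions over all $\delta$ bounds $D_{\rm loc}$ from above. The choice $\delta=(\lambda/n)I(\theta_0)^{-1}\nabla\psi(\theta_0)$ bounds it from below. Hence $2nD_{\rm loc}(\lambda)/\lambda^2\to_pV_0$ uniformly on $(0,2\bar\lambda_n]$. Apply Lemma 1. ∎

### A.5 Proof of Proposition 1

(a) Use the model $\mathcal N(\theta,1)$ with truth $0$ and $\psi(\theta)=\theta$. Then $\hat\theta_n(\lambda)$ is a point of $\Theta$ nearest to $\bar Z+\lambda/n$.

If $\lambda_n=o(\sqrt n)$, take $\Theta=\delta_n\mathbb Z$ with $\lambda_n/n\ll\delta_n\ll n^{-1/2}$. The step changes the nearest grid point with probability $O(\lambda_n/(n\delta_n))\to0$.

If $\lambda_n/\sqrt n\to\infty$, take $\Theta=[-\delta_n,\delta_n]$ with $n^{-1/2}\ll\delta_n\ll\lambda_n/n$. Then $0\le n\hat V_n(\lambda_n)\le2n\delta_n/\lambda_n\to0$.

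In both cases $\hat\theta_n=\bar Z+o_p(n^{-1/2})$ and $\ell_\theta(z)=\theta z-\theta^2/2$. The assumptions hold with $\phi(z)=z$, $a=b=(1,\dots,1)$, and $\Theta_n=\Theta\cap[-n^{-1/3},n^{-1/3}]$.

(b) Let $\theta=(\mu,s)\in\mathbb R\times[0,1]=\Theta_n$, with $g_\theta\equiv\mu$ and $\psi(\theta)=\mu+\zeta_ns$. Select $\hat\theta_n=(\bar Y,0)$. For $\lambda>0$ we have $\hat\psi_n(\lambda)=\bar Y+\lambda/n+\zeta_n$, and $V_0=1$.

(c) Let $g_0=0$, $\Theta=\Theta_n=[-1,1]^n$, $g_\theta=\theta$, and $\psi(\theta)=n^{-1}\sum_i\theta_i$. Then $\hat\psi_n=\bar Y$, so the conditions hold with $a=b=(1,\dots,1)$, $\eta_n=\zeta_n=0$ and $V_0=1$. Only coordinates with $Y_i=-1$ can move. For $0<\lambda\le2n$, $n\hat V_n(\lambda)$ equals their proportion, which tends to $1/2$. ∎

### A.6 Proof of Corollaries 1 and 2

We may assume $\bar\lambda_n/\sqrt n\to\infty$. Write $\rho=\lambda/n$, let $\hat g_\lambda$ be the regularized fit, and put $\delta=\hat g_\lambda-g_0$. Let $\dot h(g)$ be the vector with entries $\dot h(X_i,g(X_i))$. The symbol $o_*$ denotes a term whose ratio to $n^{-1/2}+\rho$ tends to zero in probability, uniformly over $0\le\lambda\le\bar\lambda_n$.

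In both cases we prove
$$
\hat\psi_n(\lambda)=\psi(g_0)+\langle b,\xi\rangle_n+\rho V_0+o_*, \tag{12}
$$
with $b=a$ in Corollary 2. At $\lambda=0$ this gives (B3) and asymptotic normality. It also gives the part of (3) with $\lambda\ge\sqrt n$. Theorem 2 will supply the smaller steps.

Because $\dot h$ is Lipschitz,
$$
\hat\psi_n(\lambda)-\psi(g_0)=\langle a,\delta\rangle_n+O(\|\delta\|_n^2). \tag{13}
$$
Integrating $\dot h$ along segments also shows that (B2) holds with $\zeta_n=0$ and $\eta_n=O(r)$ on any set within $\|\cdot\|_n$-distance $r\to0$ of $g_0$.

**Corollary 1.** By the multiplier central limit theorem and the permanence properties in [16, Sections 2.9–2.10], the classes $\{\xi(g-g_0)\}$, $\{(a-b)(g-g_0)\}$ and $\{(g-g_0)^2\}$ are Donsker. Members of the first two have mean zero.

Convexity gives $g_0\in\mathcal G$. Comparing $\hat g_\lambda$ with $g_0$ yields
$$
\tfrac12\|\delta\|_n^2\le\langle\xi,\delta\rangle_n+O(\rho)\|\delta\|_n .
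$$
So $\|\delta\|_n$, and hence $P\delta^2$, tends to zero in probability uniformly in $\lambda$. By asymptotic equicontinuity, $\langle\xi,\delta\rangle_n$ and $\langle a-b,\delta\rangle_n$ are uniformly $o_p(n^{-1/2})$. The last display then gives $\|\delta\|_n^2=o_*$.

The directions $\pm\epsilon b-\delta$ are feasible at $\hat g_\lambda$. The two first-order inequalities give
$$
\epsilon\,|\langle\xi-\delta+\rho\dot h(\hat g_\lambda),b\rangle_n|\le\langle\xi-\delta+\rho\dot h(\hat g_\lambda),\delta\rangle_n=o_* .
$$
Also $\langle\dot h(\hat g_\lambda),b\rangle_n\to_pP(ab)=V_0$ uniformly. Hence $\langle b,\delta\rangle_n=\langle b,\xi\rangle_n+\rho V_0+o_*$, and (13) proves (12).

Take $\Theta_n=\{g\in\mathcal G:\|g-g_0\|_n\le r_n\}$ with $r_n\to0$ sufficiently slowly. Then (B1), (B2) and (C) hold. Every subsequence has a further subsequence along which the hypotheses of Theorem 2 hold conditionally on almost every input sequence. Apply that theorem and then dominated convergence. ∎

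**Corollary 2.** Choose $k_n\to\infty$ so that $s_n=k_nr_n=o(n^{-1/4})$. Let $\Gamma$ be the identity, $v$, or $-v$. By (i) and Sudakov–Fernique, the supremum of $\langle\xi,\Gamma(g)-\Gamma(g_*)\rangle_n$ over $\|g-g_*\|_n\le r$ has expectation $O(rr_n)$ for $r\ge r_n$. This supremum is nonnegative.

Apply Markov's inequality at radius $2^{j+1}s_n$ and level $(2^js_n)^2/8$, and sum over $j\ge0$. With probability $1-O(1/k_n)$,
$$
\langle\xi,\Gamma(g)-\Gamma(g_*)\rangle_n\le\tfrac18\max(\|g-g_*\|_n,s_n)^2\quad\text{for all }g\in\mathcal G. \tag{14}
$$
Put $x=\|\hat g_\lambda-g_*\|_n$. Compare $\hat g_\lambda$ with $g_*$, and use $\|\delta\|_n^2\ge x^2/2-r_n^2$. On the event (14), this gives
$$
x^2/4\le r_n^2+\max(x,s_n)^2/8+O(\rho)x .
$$
Thus $x\le C'(s_n+\rho)$ for a constant $C'$ and all $\lambda$.

By (ii), the first-order condition is
$$
\langle\xi-\delta+\rho\dot h(\hat g_\lambda),v(\hat g_\lambda)\rangle_n=0 .
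$$
The norms $\|\delta\|_n$, $\|v(\hat g_\lambda)-a\|_n$ and $\|\dot h(\hat g_\lambda)-a\|_n$ are all $O(s_n+\rho)$. By (14) with $\Gamma=\pm v$,
$$
|\langle\xi,v(\hat g_\lambda)-a\rangle_n|\le O((s_n+\rho)^2)+|\langle\xi,v(g_*)-a\rangle_n|=o_* ,
$$
since the last inner product is $O_p(r_n/\sqrt n)$. Therefore $\langle a,\delta\rangle_n=\langle a,\xi\rangle_n+\rho V_0+o_*$, and (13) proves (12).

Finally, take $\Theta_n=\{\theta:\|g_\theta-g_*\|_n\le3C's_n\}$. For fixed $M$, with probability tending to one, all fits with $\lambda\le M\sqrt n$ lie within $2C's_n$ of $g_*$. This gives (B1). We have $\eta_n=O(s_n)$ and $d_n=O(ns_n^2)$, so $\eta_n^2d_n=O(ns_n^4)\to0$.

The curve with fitted values $\hat g_0+s\,v(\hat g_0)$ stays in $\Theta_n$ for small $|s|$. Its two quantities in (1) are $\langle a,v(\hat g_0)\rangle_n$ and $\|v(\hat g_0)\|_n^2$, and both tend to $V_0$ in probability. So (S) holds, and Theorem 2 completes the proof. ∎
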